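# The Monte Carlo complexity of BSDEs and nonlinear parabolic equations in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the order of the smallest root mean square error that a randomized algorithm of cost $n$ can reach for uniformly parabolic problems on $\mathbb R^d$, with $d$ fixed. For a BSDE with a Lipschitz driver, a Hölder diffusion coefficient and otherwise bounded measurable data, the order is $n^{-1/2}$ for $(Y_0,Z_0)$. When the solution of the PDE is bounded in the parabolic Hölder space of non-integer order $r+2>2$, it is $n^{-r/(d+2)-1/2}$ at a point, and $n^{-(r+1)/(d+2)}$ for the whole gradient in weighted $L^2$-norms. These two rates also hold for fully nonlinear equations that are $C^{1,\alpha}$ in the Hessian. The pointwise rate fails for Pucci's equation when $d\ge5$ and the ellipticity ratio is small.

---

This paper starts from the algorithm of Gobet and Labart [1] and from its companion note [2] on local averaging. That algorithm solves a BSDE by Picard iterations, using the current approximation as a control variate. Its error decreases geometrically until it reaches a level set by the discretization and the approximation operator. We ask what accuracy such a method can deliver for a given amount of work, and whether any other method can do better.

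The main features of the answer are the following:

- upper and lower bounds match, without logarithms or factors $n^{o(1)}$, on the unbounded domain $\mathbb R^d$;
- all operations are counted, including the construction of the control variate, and exact simulation of the diffusion is not assumed;
- the gradient is covered, and the nonlinearity need only be Lipschitz in the solution and its gradient.

The known cost bounds of regression schemes [4, 5] at accuracy $\varepsilon$ exceed $\varepsilon^{-2}$ by a power of $\varepsilon^{-1}$. Multilevel Picard schemes [6, 7] reach $\varepsilon^{-2-o(1)}$ for semilinear heat equations, and [8] extends them to smooth variable coefficients. These schemes, and the recent one of [9], aim at a moderate dependence on $d$. We do not: our constants grow very fast with $d$.

The closest work is [10]. It applies multilevel Picard iterations to the equation for the error of a surrogate. For constant coefficients, it obtains the rate $n^{-s-1/2+o(1)}$, assuming that a surrogate with residual $n^{-s}$ is available. Optimal or nearly optimal randomized rates were known for integration [11], for linear equations [12, 13, 14] and for ordinary differential equations [15, 16].

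We borrow sequential control variates from [1, 3], the multilevel recursion from [6], the allocation of samples across scales from [12, 13], and the importance sampling of a parametrix from [17]. The step that removes the loss $n^{o(1)}$ is Proposition 4.4. There, each Picard level gets its own piecewise constant control variate, on a mesh that becomes coarser as the level increases.

## 1 Definitions

We use the following notation.

- $E=[0,1]\times\mathbb R^d$ and $D=d+2$. For $z=(t,x)$ and $z'=(s,y)$, we put $\tau=s-t$ and $|z-z'|=|t-s|^{1/2}+|x-y|$. Hölder continuity on $E$ refers to this distance.
- For non-integer $r>0$, $C^r$ is the parabolic Hölder space $H^{r,r/2}(E)$ of [19].
- $\mathcal Jv=(v,\nabla v,\nabla^2v)$. For $k\le2$, $|v|_k$ is the sum of the moduli of $v$ and its derivatives of order at most $k$, where $\partial_t$ has order 2.
- $\|\cdot\|$ is the norm of $L^2(\mathbb P)$.
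- The *cells of level* $i\ge0$ are those of the grid on $E$ with time step $4^{-i}$ and space step $2^{-i}$.
- $C$ and $c$ are positive constants that depend only on $d$ and on the fixed parameters of the statement at hand.

**Definition 1.1 (Cost).** We work in the real number model. Each of the following costs one unit: an arithmetic operation, a comparison, an elementary function, an integer part, a memory access, a uniform or Gaussian random number, and an evaluation of the data at a point. All cost bounds hold for every realization.

We consider the BSDE
$$dX_t=b(t,X_t)dt+\sigma(t,X_t)dW_t,\qquad X_0=0,$$
$$Y_t=g(X_1)+\int_t^1f(s,X_s,Y_s,Z_s)ds-\int_t^1Z_s\cdot dW_s.\tag{1.1}$$
The parameters $\alpha\in(0,1]$ and $\Lambda,\Lambda_0\ge1$ are fixed.

**Hypothesis 1.** The data $b,\sigma,f,g$ are Borel, and $|b|$, $|g|$, $|f(\cdot,0,0)|$ are at most $\Lambda$. The driver $f$ is $\Lambda$-Lipschitz in its last two arguments. The $d\times d$ matrix $\sigma$ is $\alpha$-Hölder with constant $\Lambda$, and $\Lambda^{-1}I\le\sigma\sigma^*\le\Lambda I$.

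Here $X$ is a weak solution. Section 4.3 constructs a function $u$ such that $Y_t=u(t,X_t)$ and $Z_t=(\sigma^*\nabla u)(t,X_t)$ for $t<1$. This also fixes the meaning of $Z_0$.

We also consider the more general equation
$$\partial_tu+F(z,u,\nabla u,\nabla^2u)=0,\qquad u(1,\cdot)=g.\tag{1.2}$$
Let $\mathcal K$ be the set of triples $(v,q,M)$, with $M$ symmetric, whose entries are bounded by $2\Lambda_0$.

**Hypothesis 2.** The number $r>0$ is not an integer, and:

- $F$ is Borel on $E\times\mathcal K$ and $\Lambda$-Lipschitz in $(v,q)$, with $|F(\cdot,0,0,0)|\le\Lambda$;
- $\partial_MF$ exists, is $\alpha$-Hölder on $E\times\mathcal K$ with constant $\Lambda$, and satisfies $\Lambda^{-1}I\le2\partial_MF\le\Lambda I$;
- a function $u$ with $\|u\|_{C^{r+2}}\le\Lambda_0$ satisfies (1.2) at every point of $E$.

The data that may be evaluated are $F$, $\partial_MF$, $g$, $\nabla g$ and $\nabla^2g$.

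**Remark 1.2.** The BSDE (1.1) corresponds to $F=\frac12\sigma\sigma^*:M+b\cdot q+f(z,v,\sigma^*q)$. Hypothesis 1 gives the first two conditions, with a larger $\Lambda$. The third is what Schauder theory [19] provides for $C^r$ coefficients and a $C^{r+2}$ terminal condition. Hypothesis 2 also allows $\sigma$ to depend on $(v,q)$ in a Lipschitz way, as in the quasilinear equations of coupled forward-backward systems.

## 2 Main results

**Theorem 2.1.** *Assume Hypothesis 1. For every $n\ge1$, a randomized algorithm of cost at most $Cn$ returns $(\hat Y_0,\hat Z_0)$ such that*
$$\|\hat Y_0-Y_0\|+\|\hat Z_0-Z_0\|\le Cn^{-1/2}.$$

**Theorem 2.2.** *Assume Hypothesis 2 and fix $\mu>0$. For every $n\ge1$, a randomized algorithm of cost at most $Cn$ returns a pair $(\hat v,\hat q)$ such that*
$$\|\hat v-u(0,0)\|+\|\hat q-\nabla u(0,0)\|\le Cn^{-\frac r{d+2}-\frac12}.\tag{2.1}$$
*It also returns a function $\hat u$, which can be evaluated with its gradient at cost $C$, such that for all $z\in E$*
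$$\big\|\,|\hat u-u|_1(z)\big\|\le Ce^{\mu|x|}n^{-\frac{r+1}{d+2}}.\tag{2.2}$$
*If $d\ge3$, then moreover*
$$\|\hat u(z)-u(z)\|\le Ce^{\mu|x|}n^{-\frac{r+2}{d+2}}.\tag{2.3}$$

Let $Q_0=[\frac12,1]\times[1,2]^d$. In the next two theorems only evaluations of the data are counted. They may be adaptive, and may return all existing derivatives at the chosen point.

**Theorem 2.3.** *The rates above are optimal, already for $\partial_tu+\frac12\Delta u+f(z)=0$ with $g=0$. For every randomized algorithm using at most $n$ evaluations, the worst-case root mean square error is at least:*

1. *$cn^{-1/2}$ for each of $Y_0$ and $Z_0$, under Hypothesis 1;*
2. *$cn^{-r/D-1/2}$ for each of $u(0,0)$ and $\nabla u(0,0)$, under Hypothesis 2;*
3. *$cn^{-(r+1)/D}$ for $\nabla u$ and $cn^{-(r+2)/D}$ for $u$, in $L^2(Q_0)$, under Hypothesis 2.*

*Under Hypothesis 2, a deterministic algorithm has worst-case error at least $cn^{-r/D}$ for $u(0,0)$.*

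The last result concerns uncertain volatility. For $\kappa\in(0,1)$, let
$$U(f)=\sup\mathbb E\int_0^1f(t,X_t)dt,$$
where the supremum runs over continuous martingales with $X_0=0$ and $\kappa I\,dt\le d\langle X\rangle_t\le I\,dt$. This is the value at $(0,0)$ for Pucci's equation, where $g=0$ and $F=\frac12\sup_{\kappa I\le a\le I}a:M+f(z)$. This $F$ is Lipschitz but not differentiable in $M$.

**Theorem 2.4.** *Let $r>0$ be non-integer. On the unit ball of $C^r$, every randomized algorithm for $U(f)$ using at most $n$ evaluations has worst-case root mean square error at least*
$$c\,n^{-\frac{r+3+\kappa(d-1)}{d+2}}.$$

So (2.1) fails for Pucci's equation when $2\kappa(d-1)<d-4$. The exponent tends to $\kappa$ as $d\to\infty$. Hence, for $\kappa<1/2$ and any fixed $r$, even the rate $n^{-1/2}$ is out of reach in high dimension.

Theorem 2.1 is proved in Section 4, Theorem 2.2 in Section 5, and the lower bounds in Section 6.

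**Remark 2.5.** Under Hypothesis 2, the cost of accuracy $\varepsilon$ is of exact order $\varepsilon^{-2(d+2)/(d+2+2r)}$ at a point, and $\varepsilon^{-(d+2)/(r+1)}$ for the solution and its gradient. Since $\mu$ is arbitrary and $X$ has exponential moments, (2.2) can be integrated. It gives the same rate for the processes $(Y,Z)$ and in the weighted norms $H^\mu_{\beta,X}$ of [1, 2].

**Remark 2.6.** We do not determine the optimal rate for Pucci's equation, nor the optimal global rate for $u$ alone when $d\le2$.

## 3 Properties of the parametrix and of its samplers

### 3.1 Procedures and samplers

A *procedure* is a measurable function $U(z,\omega,\omega')$. Here $\omega$ is the randomness already drawn and stored, and $\omega'$ is drawn afresh at each call. We write $\bar U$ for the mean over $\omega'$. A procedure that does not depend on $\omega'$ is called *stored*. For a weight $w\ge0$, $[U]_w$ is the least constant such that $\|U(z)\|\le[U]_w\,w(z)$ on $E$.

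A *sampler* for a linear functional $\ell$ is a pair $(A,\xi)$, independent of $\omega$ and drawn at cost $C$, such that $\ell\varphi=\mathbb E[A\varphi(\xi)]$ for deterministic $\varphi$. We put
$$|\ell|_w=\|Aw(\xi)\|,\qquad \ell^{(m)}U=\frac1m\sum_{i=1}^mA_iU_i(\xi_i),$$
with independent copies $(A_i,\xi_i)$ and separate calls $U_i$.

**Lemma 3.1.** *We have $\|\ell\bar U\|\le|\ell|_w[U]_w$ and $\|\ell^{(m)}U-\ell\bar U\|\le m^{-1/2}|\ell|_w[U]_w$.*

*Proof.* Conditioning on $(A,\xi)$ gives $\|AU(\xi)\|\le|\ell|_w[U]_w$. Given $\omega$, the $m$ terms are independent with mean $\ell\bar U$. ∎

### 3.2 The kernel

Fix $\gamma\in(0,\frac14]$ and $\delta\in[0,1]$. Let $a$ be a deterministic symmetric matrix field which is $4\gamma$-Hölder, can be evaluated at cost $C$, and satisfies $\Lambda^{-1}I\le a\le\Lambda I$. No constant in Sections 3 and 4 depends on $\delta$.

For $\tau>0$, let $p_\delta(z,z')$ be the density of $\mathcal N(0,\tau a(z')+\delta I)$ at $y-x$. Set $p_\delta=0$ for $\tau\le0$, and $p=p_0$. With derivatives taken in $x$, define
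$$k=\Big(p,\ \nabla p,\ \tfrac12(a(z)-a(z')):\nabla^2p,\ \delta^{2\gamma}\nabla^2p_\delta\Big),$$
$$K\varphi(z)=K_z\varphi=\int_Ek(z,z')\varphi(z')dz'+\int_{\mathbb R^d}k(z,(1,y))\varphi(1,y)dy.$$
In particular $K\varphi=0$ at $t=1$. Let $G_\tau$ be the density of $\mathcal N(0,4\Lambda\tau I)$, and put $\Gamma_\tau=\frac12(G_\tau+G_{\tau+\delta})$.

**Lemma 3.2.** *For $\tau>0$,*
$$|k(z,z')|\le C\tau^{2\gamma-1}\Gamma_\tau(y-x).\tag{3.1}$$
*If $z^*=(t^*,x^*)$ satisfies $t^*\ge t$ and $|z-z^*|^2\le\tau/2$, then*
$$|k(z,z')-k(z^*,z')|\le C|z-z^*|^\gamma\tau^{-2}\Gamma_\tau(y-x).\tag{3.2}$$

*Proof.* Differentiating the Gaussian density gives
$$|\partial_t^j\nabla^mp_\delta|\le C(\tau+\delta)^{-j-\frac{m+d}2}\exp\Big(-\frac{|y-x|^2}{4\Lambda(\tau+\delta)}\Big).\tag{3.3}$$
The factor $|a(z)-a(z')|$ is bounded by $C\tau^{2\gamma}$ at the price of halving the exponent. Also $\delta^{2\gamma}(\tau+\delta)^{-1}\le\tau^{2\gamma-1}$. This proves (3.1).

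For $(\bar t,\bar x)$ on the segment $[z,z^*]$, we have $\tau/2\le s-\bar t\le\tau$ and $|y-\bar x|^2\ge\frac12|y-x|^2-\tau$. The mean value theorem, (3.3) and the Hölder continuity of $a$ then give (3.2). ∎

For $\lambda\ge0$ we use weights of two types:

- type I: $w(z)=e^{\lambda|x|}(1-t)^{\gamma-1}$ for $t<1$, and $w(1,x)=e^{\lambda|x|}$;
- type II: $w(z)=e^{\lambda|x|}\mathbf 1_{t<1}$.

The weight $w^+=e^{|x|}w$ has the same type as $w$.

**Lemma 3.3.** *Fix $z$ with $t<1$. Let $\ell$ be defined like $K_z$, from a kernel $k'$ of cost $C$ with $|k'(z')|\le\mathbf 1_{\tau>0}\tau^{\gamma-1}\Gamma_\tau(y-x)$. Then $\ell$ has a sampler such that $|\ell|_w\le Cw(z)$ for weights of both types.*

*Proof.* Take $s=1$ with probability $\pi(1)=\frac12$. Distribute the remaining mass on $(t,1)$ with density
$$\pi(s)=\tfrac\gamma4(1-t)^{-\gamma}\big((s-t)^{\gamma-1}+(1-s)^{\gamma-1}\big).$$
Draw $y$ from $\Gamma_\tau(\cdot-x)$. Put $\xi=(s,y)$ and $A=k'(\xi)/(\pi(s)\Gamma_\tau(y-x))$.

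Given $s$, the mean of $e^{2\lambda|y|}$ is at most $Ce^{2\lambda|x|}$. The atom $s=1$ contributes at most $Ce^{2\lambda|x|}(1-t)^{2\gamma-2}$ to $|\ell|_w^2$ for type I, and nothing for type II.

Let $\theta=1-\gamma$ for type I and $\theta=0$ for type II. The remaining contribution is at most $Ce^{2\lambda|x|}$ times
$$\int_t^1\frac{\tau^{2\gamma-2}(1-s)^{-2\theta}}{\pi(s)}ds=C(1-t)^{2\gamma-2\theta}\int_0^1\frac{v^{2\gamma-2}(1-v)^{-2\theta}}{v^{\gamma-1}+(1-v)^{\gamma-1}}dv.$$
The last integrand is $O(v^{\gamma-1})$ at $0$ and $O((1-v)^{\gamma-1})$ at $1$. ∎

We always use this sampler for $K_z$. For $\zeta\ge1$, put $w_\zeta=e^{\zeta(1-t)}w$. Since $e^{-\zeta\tau}\tau^\gamma\le\zeta^{-\gamma}$, Lemma 3.3 applied to $e^{-\zeta\tau}k$ gives
$$|K_z|_{w_\zeta}\le C\zeta^{-\gamma}w_\zeta(z),\tag{3.4}$$
with $C$ independent of $\zeta$. The norms $[\cdot]_w$ and $[\cdot]_{w_\zeta}$ are equivalent.

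### 3.3 The integral equation

We study the equation
$$\varphi(z)=\Phi(z,V(z)),\qquad V=K\varphi.\tag{3.5}$$
The function $\Phi$ is stored, can be evaluated at cost $C$, and is $C$-Lipschitz in its second argument. We assume that $|\Phi(\cdot,0)|$ is bounded by some deterministic multiple of $w$, and that $[\Phi(\cdot,0)]_w\le\rho$.

**Lemma 3.4.** *Equation (3.5) has a unique solution bounded by a deterministic multiple of $w$, and $[\varphi]_w+[V]_w\le C\rho$. If a stored $\varphi^\sharp$ is bounded in the same way, then*
$$[K\varphi^\sharp-V]_w\le C[\varphi^\sharp-\Phi(\cdot,K\varphi^\sharp)]_w.$$

*Proof.* By (3.4), for large $\zeta$ the map $\varphi\mapsto\Phi(\cdot,K\varphi)$ is a $\frac12$-contraction. This holds both for $\sup|\varphi|/w_\zeta$, for each $\omega$, and for $[\cdot]_{w_\zeta}$. All assertions follow. ∎

Put $\mathcal L=\partial_t+\frac12a:\nabla^2$.

**Lemma 3.5.** *Let $X$ be a weak solution of $dX=b\,dt+\sigma dW$ started at $(t_0,x_0)$, with $b$ bounded and $\sigma\sigma^*=a$. Let $\varphi$ be a Borel function with $|\varphi|\le Cw$, where $w$ is of type I with $\lambda=0$. Denote by $v,\nabla v,H$ the first three components of $K\varphi$, and put $S=\varphi-H-b\cdot\nabla v$. For $t_0\le t<1$,*
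$$\begin{aligned}\mathbb E\Big[\varphi(1,X_1)+\int_{t_0}^1S(s,X_s)ds\,\Big|\,\mathcal F_t\Big]&=v(t,X_t)+\int_{t_0}^tS(s,X_s)ds\\&=v(t_0,x_0)+\int_{t_0}^t(\sigma^*\nabla v)(s,X_s)\cdot dW_s.\end{aligned}$$

*Proof.* Suppose first that the restrictions of $\varphi$ to $\{t<1\}$ and to $\{t=1\}$ are smooth and compactly supported. By the classical properties of the parametrix [18, Chapter 1], $v$ is $C^{1,2}$ for $t<1$, satisfies $\mathcal Lv=-\varphi+H$, and tends to $\varphi(1,\cdot)$ locally uniformly as $t\to1$. The identities are then Itô's formula.

They are linear in $\varphi$. They are also stable under pointwise convergence dominated by $Cw$. Indeed, $K\varphi$ then converges pointwise with the same domination, and $w$ is integrable in time and bounded on $[t_0,t]$. The monotone class theorem and a truncation give the general case. ∎

## 4 Proof of Theorem 2.1

Sections 4.1 and 4.2 deal with the general equation (3.5). They are used again in Section 5.

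### 4.1 Study of the multilevel recursion

**Lemma 4.1.** *Let $B\ge4$ be a power of $4$. Let $V_0$ be a stored function of cost $C$, and put $\varphi_0=\Phi(\cdot,V_0)$. For $1\le l\le L$, let $T_l$ be a procedure of cost $CB^l$. Assume*
$$[V_0-V]_w\le\eta,\qquad[T_l-K\varphi_0]_w\le\eta\,4^lB^{-l/2}.$$
*Define procedures recursively by*
$$V_l(z)=T_l(z)+\sum_{i=1}^{l-1}K_z^{((B/4)^{l-i})}(\varphi_i-\varphi_{i-1}),\qquad\varphi_l=\Phi(\cdot,V_l).$$
*Then $V_l$ costs at most $CB^l$, and $[V_l-V]_w\le C\eta\,4^lB^{-l/2}$. The constants may depend on $B$, but not on $L$ or $\eta$.*

*Proof.* Let $B^lc_l$ be the cost of $V_l$. Then
$$c_l\le C+\sum_{i=1}^{l-1}4^{i-l}(c_i+B^{-1}c_{i-1})\le C+\tfrac12\max_{i<l}c_i,$$
so $(c_l)$ is bounded.

For the error, write
$$V_l-V=(T_l-K\varphi_0)+K(\bar\varphi_{l-1}-\varphi)+\sum_{i=1}^{l-1}\Big(K^{((B/4)^{l-i})}(\varphi_i-\varphi_{i-1})-K(\bar\varphi_i-\bar\varphi_{i-1})\Big).\tag{4.1}$$
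Put $e_l=4^{-l}B^{l/2}[V_l-V]_{w_\zeta}$. Lemma 3.1, (3.4) and the Lipschitz property of $\Phi$ give
$$e_l\le\eta+C\zeta^{-\gamma}\Big(\sqrt B\,e_{l-1}+\sum_{i=1}^{l-1}2^{i-l}\big(e_i+\sqrt B\,e_{i-1}\big)\Big).$$
Choose $\zeta$, depending on $B$, so that the right side is at most $\eta+\frac12\max_{i<l}e_i$. Since $e_0\le\eta$, we get $e_l\le2\eta$ for all $l$. ∎

**Corollary 4.2.** *Let $\ell$ have a sampler. For every $m\ge1$, one can estimate $\ell\varphi$ at cost $Cm$ with $L^2(\mathbb P)$-error at most $C\rho|\ell|_w\,m^{-9/20}$.*

*Proof.* Apply Lemma 4.1 with $B=4^{20}$, $V_0=0$, $T_l(z)=K_z^{(B^l)}\varphi_0$ and $\eta=C\rho$. Take the least $l\ge1$ with $B^l\ge m$, and return
$$\ell^{(B^l)}\varphi_0+\sum_{i=1}^{l-1}\ell^{((B/4)^{l-i})}(\varphi_i-\varphi_{i-1}).$$
Decomposing as in (4.1) bounds the error by $C\rho|\ell|_w4^lB^{-l/2}=C\rho|\ell|_w(B^l)^{-9/20}$. ∎

### 4.2 Study of the piecewise constant control variates

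To cancel the factor $4^L$ in Lemma 4.1, we need $\eta$ of order $4^{-L}\rho$. The low levels leave most of the total budget $B^L$ unused. We spend this spare budget on tables that are shared by all calls.

**Lemma 4.3.** *There is a constant $C_1$ with the following property. For each $\eta\in(0,1]$ there are functionals $K^\eta_z$, constant in $z$ on each of at most $C\eta^{-C_1}$ cells of one level and zero elsewhere, with samplers such that*
$$|K^\eta_z|_w\le Cw(z),\qquad|K_z-K^\eta_z|_w\le C\eta\,w^+(z).$$
*The sampler of $K_z^\eta$ depends only on the cell of $z$.*

*Proof.* Put $\tau_0=\eta^{1/\gamma}$. Take the first level whose cells have diameter at most $\frac12(\eta\tau_0^2)^{1/\gamma}$. Keep the cells that meet $\{|x|\le\log(1/\eta)\}$; there are at most $C\eta^{-C_1}$ of them. In each, choose a corner $z^*$ with maximal time. For $z$ in this cell, let $K^\eta_z$ have the kernel
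$$k^\eta(z,z')=k(z^*,z')\mathbf 1_{s-t^*\ge\tau_0}.$$
Note that $|z-z^*|^2\le\tau_0/2$. The kernel vanishes unless $1-t^*\ge\tau_0$, and in that case $w(z^*)\le Cw(z)$. Lemma 3.3 at the point $z^*$ gives the first bound.

If $s-t^*<\tau_0$, then $\tau\le2\tau_0$, and we use (3.1). Otherwise $\tau\ge\tau_0$, and we use (3.2). In both cases
$$|k-k^\eta|(z,z')\le C\eta\,\tau^{\gamma-1}\Gamma_\tau(y-x).$$
Lemma 3.3 at the point $z$ gives the second bound on the retained cells. Elsewhere $K_z^\eta=0$ and $w\le\eta w^+$. ∎

**Proposition 4.4.** *For every $n\ge1$ and $z\in E$, one can estimate $V(z)$ at total cost $Cn$ with $L^2(\mathbb P)$-error at most $C\rho\,n^{-1/2}w^+(z)$.*

*Proof.* Fix a power of four $B\ge4^{C_1+3}$. Let $L\ge1$ be minimal with $B^L\ge n$, and put $\eta_l=4^{l-L}$.

*The starting function.* On each cell of $K^{\eta_0}$, estimate $K_z^{\eta_0}\varphi$ by Corollary 4.2 with $m=\eta_0^{-3}$. Store the results as a piecewise constant function $V_0$, equal to zero outside these cells. The cost is at most $C\eta_0^{-C_1-3}\le CB^L$, and $[V_0-K^{\eta_0}\varphi]_w\le C\rho\eta_0$. With $\varphi_0=\Phi(\cdot,V_0)$, Lemmas 3.4 and 4.3 give
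$$[\varphi_0]_w\le C\rho,\qquad[V_0-V]_{w^+}\le C\rho\,4^{-L}.$$

*The tables.* For $1\le l\le L$ and each cell of $K^{\eta_l}$, store an empirical mean for $K_z^{\eta_l}\varphi_0$ based on $\eta_l^{-2}B^l$ samples. Call the resulting piecewise constant function $P_l$. Together, the tables cost at most
$$C\sum_{l=1}^L4^{(C_1+2)(L-l)}B^l\le CB^L.$$

*The recursion.* Define the procedure
$$T_l(z)=P_l(z)+(K_z-K_z^{\eta_l})^{(B^l)}\varphi_0.$$
It costs $CB^l$. Applying Lemmas 3.1 and 4.3 to each of its two terms gives
$$[T_l-K\varphi_0]_{w^+}\le C\rho\,\eta_lB^{-l/2}=C\rho\,4^{-L}\,4^lB^{-l/2}.$$
Lemma 4.1 now applies with the weight $w^+$ and $\eta=C\rho4^{-L}$. It yields $[V_L-V]_{w^+}\le C\rho B^{-L/2}$. We return one call of $V_L(z)$. ∎

### 4.3 Conclusion

Take $a=\sigma\sigma^*$, $\gamma=\alpha/4$, $\delta=0$, and $w$ of type I with $\lambda=0$. Put
$$\Phi(z,(v,q,H,M))=\begin{cases}H+b(z)\cdot q+f(z,v,\sigma^*(z)q),&t<1,\\ g(x),&t=1.\end{cases}$$
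We may take $\rho=\Lambda$. Let $u$ be the first component of the solution $V$ of (3.5).

In Lemma 3.5 we have $S=f(\cdot,u,\sigma^*\nabla u)$, and the martingale there is bounded. Since $X$ is continuous, it converges as $t\to1$ to $g(X_1)+\int_0^1S\,ds$. Hence $(u,\sigma^*\nabla u)(t,X_t)$ is a square integrable solution of (1.1). Such a solution is unique because $f$ is Lipschitz. Proposition 4.4 at $z=(0,0)$ proves Theorem 2.1. ∎

## 5 Proof of Theorem 2.2

The error in Proposition 4.4 is proportional to $\rho$. We construct, at cost $Cn$, a control variate that reduces $\rho$ to $Cn^{-r/D}$.

Define $J$ by $2^{DJ}\le n<2^{D(J+1)}$. We may assume that $J$ is large, since otherwise the output $0$ suffices. Put
$$\vartheta=\frac{\min(\mu,1)}{r+2},\quad\lambda=r\vartheta\log2,\quad\beta=\frac{\min(r,1)}2,\quad\epsilon_J=2^{-(r+D)J},\quad\delta=\epsilon_J^{2/\beta}.$$
In this section $w$ is the type II weight with this $\lambda$. No constant depends on $J$.

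### 5.1 Study of the approximation operator

**Lemma 5.1.** *There are functions $\psi_\nu$ and functionals $c_\nu$ with the following properties. Each index $\nu$ is attached to a cell, with at most $C$ indices per cell. Write $i$ for the level of that cell and $z_\nu=(t_\nu,x_\nu)$ for its centre.*

1. *$\psi_\nu$ is three times continuously differentiable, and is a polynomial of bounded degree on each cell of level $i$. It vanishes for $|z-z_\nu|>C2^{-i}$. For $j+m\le3$, $|\partial_t^j\nabla^m\psi_\nu|\le C2^{i(2j+m)}$.*
2. *$c_\nu(v)$ is a combination, with bounded coefficients, of at most $C$ values of $v$ at points within $C2^{-i}$ of $z_\nu$. For $i\ge1$ it annihilates polynomials of degree at most $2$.*
3. *$|c_\nu(u)|\le C_*2^{-i(r+2)}$ for a constant $C_*$, and $u=\sum_\nu c_\nu(u)\psi_\nu$. The series may be differentiated once in $t$ or twice in $x$.*

*Proof.* Tensor B-splines of degree 4 give a partition of unity $(\mathsf b_Q)$ indexed by the cells of level $i$. At the two ends of the time interval, the extra splines are added to that of the nearest cell. Let $I_Q$ be tensor Lagrange interpolation of degree $\lceil r\rceil+2$ at a fixed pattern of interior nodes of $Q$. Denote its basis polynomials by $L_{Q,\bar z}$, and put $\mathcal P_i=\sum_Q\mathsf b_QI_Q$.

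For $i\ge1$, summing over cells $Q$ of level $i$, cells $Q'$ of level $i-1$ and nodes $\bar z$ of $Q$,
$$(\mathcal P_i-\mathcal P_{i-1})v=\sum_{Q,Q',\bar z}(v-I_{Q'}v)(\bar z)\;\mathsf b_Q\mathsf b_{Q'}L_{Q,\bar z}.$$
The terms with $\mathsf b_Q\mathsf b_{Q'}\not\equiv0$ define $c_\nu$ and $\psi_\nu$. At level 0 we use the terms $v(\bar z)\,\mathsf b_QL_{Q,\bar z}$ of $\mathcal P_0v$.

Properties 1 and 2 follow by scaling. For $i\ge1$, $c_\nu$ annihilates the parabolic Taylor polynomial of $u$ at $z_\nu$, which gives the bound in 3. Finally, $\mathcal P_iu\to u$, and level $i$ contributes at most $C2^{-ir}$ to the differentiated series. ∎

Let $\mathcal S$ be the set of finite sums $\sum a_\nu\psi_\nu$ with $|a_\nu|\le C_*2^{-i(r+2)}$. To *clip* an estimate of $c_\nu(u)$ is to project it on this interval, which cannot increase its error. For $v\in\mathcal S$, level $i$ contributes at most $C2^{-ir}\min(1,2^i|z-z'|)$ to $|\mathcal Jv(z)-\mathcal Jv(z')|$. Hence
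$$|v|_2\le C,\qquad|\mathcal Jv(z)-\mathcal Jv(z')|\le C|z-z'|^\beta.\tag{5.1}$$
The same bounds hold for $u$.

Suppose that only levels up to $i$ occur above a given unit cube of $\mathbb R^d$. Adding the terms from coarse to fine gives the polynomial pieces of $v$ there, at cost $C2^{Di}$. We store elements of $\mathcal S$ in this form. Then $\mathcal Jv$ and $\partial_tv$ can be evaluated at cost $C$.

### 5.2 Study of the diffusion coefficient

We linearize $F$ in the Hessian around a rough approximation of $u$. Any method of polynomial cost is enough to obtain one. We use a monotone scheme in the manner of [21].

**Lemma 5.2.** *For every $z\in E$ and $\varepsilon\in(0,1]$, $u(z)$ can be computed deterministically to accuracy $\varepsilon$ at cost $C\varepsilon^{-C_2}$.*

*Proof.* By the Motzkin–Wasow lemma [20], there is a finite set $\mathcal D\subset\mathbb Z^d\setminus\{0\}$ with the following property. Every symmetric matrix with spectrum in $[1/(4\Lambda),\Lambda]$ is a nonnegative combination of the matrices $\mathbf e\otimes\mathbf e$, $\mathbf e\in\mathcal D$.

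Add the coordinate vectors to $\mathcal D$, and apply this property after subtracting $c_0\sum_{\mathbf e}\mathbf e\otimes\mathbf e$, with $c_0$ small. We find that every average of values of $\partial_MF$ is such a combination with coefficients in $[c_0,1/c_0]$. Put $\Theta(s)=\max(c_0s,s/c_0)$. By the mean value theorem, on $\mathcal K$,
$$F(z,v,q,M)=\min_N\Big\{F(z,v,q,N)+\sum_{\mathbf e}\Theta\big(\mathbf e\cdot(M-N)\mathbf e\big)\Big\}.\tag{5.2}$$
Here $N$ runs over the symmetric matrices with entries bounded by $2\Lambda_0$, and the minimum is attained at $N=M$.

Take a space step $h$ and a time step $\Delta t$ equal to a small multiple of $h^2$. Start from $U(1,\cdot)=g$ and set
$$U(t-\Delta t,x)=U(z)+\Delta t\min_N\Big\{F\big(z,\Pi(U,\nabla_hU)(z),N\big)+\sum_{\mathbf e}\Theta\big(\delta^2_{\mathbf e}U(z)-\mathbf e\cdot N\mathbf e\big)\Big\}.$$
Now $N$ runs over a grid of mesh $h$, and $\Pi$ truncates entries at $\pm2\Lambda_0$. The operator $\nabla_h$ is the central difference gradient, and $\delta^2_{\mathbf e}U=h^{-2}(U(t,x+h\mathbf e)-2U(z)+U(t,x-h\mathbf e))$.

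By (5.2), $u$ satisfies this recursion up to an error $C\Delta t\,h^\beta$. For fixed $N$, the difference between the updates of two grid functions is a linear combination of the values of their difference. When $h$ and $\Delta t/h^2$ are small, the coefficients are nonnegative and their sum is at most $1+C\Delta t$. Taking the minimum over $N$ preserves this Lipschitz constant in the supremum norm. Therefore $|U-u|\le Ch^\beta$ on the grid.

One value of $U$ depends on at most $Ch^{-C}$ grid points, each of cost at most $Ch^{-C}$. Take $h$ of order $\varepsilon^{1/\beta}$ and the grid point nearest to $z$. ∎

**Lemma 5.3.** *There is $\gamma\in(0,\frac14]$, independent of $J$, with the following property. At cost $C2^{DJ}$ one can construct deterministic functions $a(z)$ and $f_0(z,v,q,M)$, each of evaluation cost $C$, such that:*

- *$a$ satisfies the assumptions of Section 3.2, with Hölder constant $C$;*
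- *$f_0$ is $C$-Lipschitz in $(v,q)$ and $C\delta^{2\gamma}$-Lipschitz in $M$;*
- *$|\mathcal Lu+f_0(z,\mathcal Ju)|\le C\epsilon_Je^{\lambda|x|}$.*

*Proof.* Put $R=\lambda^{-1}\log(1/\epsilon_J)$, $c_1=(D+C_2(r+2))^{-1}$ and $i_0=\lfloor c_1J\rfloor$. Consider the indices of level at most $i_0$ whose $\psi_\nu$ is not identically zero on $\{|x|\le R\}$. Compute their coefficients $c_\nu(u)$ to accuracy $2^{-i_0(r+2)}$ by Lemma 5.2, and clip them.

This costs at most $CJ^d2^J\le C2^{DJ}$. It gives $\bar u\in\mathcal S$ such that
$$|u-\bar u|_2\le\varepsilon:=C2^{-ri_0}\quad\text{on }\{|x|\le R\}.$$
For large $J$ we have $2\varepsilon\le\Lambda_0$.

For $|x|\le R$, put $a(z)=2\partial_MF(z,\mathcal J\bar u(z))$. Extend $a$ to $E$ by projecting $x$ on this ball. By (5.1), $a$ is $\alpha\beta$-Hölder.

Put $f_0=0$ for $|x|>R$. For $|x|\le R$, truncate each entry of $(v,q,M)$ to within $\varepsilon$ of the corresponding entry of $\mathcal J\bar u(z)$. Call the result $(v',q',M')\in\mathcal K$, and set
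$$f_0(z,v,q,M)=F(z,v',q',M')-\tfrac12a(z):M'.$$
On the range of the truncation, $|\partial_MF-\frac12a|\le C\varepsilon^\alpha$. So $f_0$ is $C\varepsilon^\alpha$-Lipschitz in $M$. Taking $4\gamma=\alpha\beta rc_1/(r+D)$ gives both $\varepsilon^\alpha\le C\delta^{2\gamma}$ and $4\gamma\le\alpha\beta$.

The truncation does not change $\mathcal Ju$. Hence $\mathcal Lu+f_0(z,\mathcal Ju)$ vanishes for $|x|\le R$. It is bounded for $|x|>R$, where $\epsilon_Je^{\lambda|x|}\ge1$. ∎

From now on, $K$ is built from these $a$, $\gamma$ and $\delta$.

### 5.3 Study of the correction term

Let $v\in\mathcal S$ be stored, and possibly random. Put
$$\tilde v(t,x)=v(t,x)-v(1,x)+g(x),\qquad e=u-\tilde v,\qquad\mathcal E(v)=\sup_{z\in E}e^{-\lambda|x|}\big\|\,|u-v|_2(z)\big\|.$$
Then $e(1,\cdot)=0$ and $[\,|e|_2]_w\le2\mathcal E(v)$. Define
$$\Phi^v(z,(v',q,H,M))=\mathbf 1_{t<1}\Big(H+\mathcal L\tilde v+f_0\big(z,\tilde v+v',\nabla\tilde v+q,\nabla^2\tilde v+\delta^{-2\gamma}M\big)\Big).$$
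By Lemma 5.3, $\Phi^v$ is $C$-Lipschitz and has cost $C$.

**Lemma 5.4.** *The function $\Phi^v$ satisfies the assumptions of Section 3.3 with $\rho=C(\mathcal E(v)+\epsilon_J)$. The first component $e'$ of the corresponding solution $V$ satisfies $[\,|e'-e|_1]_w\le C\epsilon_J$.*

*Proof.* For $t<1$,
$$\Phi^v(z,0)=-\mathcal Le+\big(f_0(z,\mathcal J\tilde v)-f_0(z,\mathcal Ju)\big)+\big(\mathcal Lu+f_0(z,\mathcal Ju)\big).$$
This is bounded by $C|e|_2+C\epsilon_Jw$, and $|e|_2\le C$ by (5.1). The first assertion follows.

Let $\varphi^\sharp$ solve the linear equation $\varphi^\sharp=\mathbf 1_{t<1}(H^\sharp-\mathcal Le)$, where $H^\sharp$ is the third component of $K\varphi^\sharp$. It is bounded, by Lemma 3.4 with $\lambda=0$. For fixed $\omega$, apply Lemma 3.5 with $b=0$ and $\sigma=a^{1/2}$. The first component of $K\varphi^\sharp(z)$ equals $-\mathbb E\int_t^1\mathcal Le(s,X_s)ds$, which is $e(z)$ by Itô's formula.

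Let $N_\delta$ be the density of $\mathcal N(0,\delta I)$. Since $p_\delta=N_\delta*p$ in the variable $x$,
$$K\varphi^\sharp=(e,\nabla e,H^\sharp,\delta^{2\gamma}N_\delta*\nabla^2e).$$
It follows that, for $t<1$,
$$\varphi^\sharp-\Phi^v(\cdot,K\varphi^\sharp)=-\mathcal Lu-f_0\big(z,u,\nabla u,\nabla^2u+N_\delta*\nabla^2e-\nabla^2e\big).$$
By (5.1), $|N_\delta*\nabla^2e-\nabla^2e|\le C\delta^{\beta/2}=C\epsilon_J$. So the right side is bounded by $C\epsilon_Jw$, and Lemma 3.4 concludes. ∎

### 5.4 Bound for the variance of a coefficient

For $\varphi$ vanishing at $t=1$, let
$$\ell_\nu\varphi=c_\nu\Big(\int_Ep(\cdot,z')\varphi(z')dz'\Big).$$
In the setting of Lemma 5.4, $\ell_\nu\varphi=c_\nu(e')$.

**Lemma 5.5.** *If $\nu$ has level $i$, then $\ell_\nu$ has a sampler with $|\ell_\nu|_w\le C4^{-i}e^{\lambda|x_\nu|}$.*

*Proof.* Put $h=2^{-i}$. Let $z_1,\dots,z_m$ be the points used by $c_\nu$, with $t_1$ maximal. We split the integral at $s=t_1+h^2$.

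The part $s<t_1+h^2$ is a sum of $m$ integrals. For the $j$-th, draw $s$ uniformly on $(t_j,t_1+h^2)$ and $y$ from $G_{s-t_j}(\cdot-x_j)$. The ratio of the kernel to the sampling density is at most $Ch^2$.

For $s-t_1\ge h^2$, which only matters if $i\ge1$, expand $p(\cdot,z')$ at $z_1$ to first order in time and second order in space. The functional $c_\nu$ annihilates the Taylor polynomial. By (3.3),
$$|c_\nu(p(\cdot,z'))|\le Ch^3(s-t_1)^{-3/2}G_{C(s-t_1)}(y-x_1).$$
Draw $s-t_1$ from the density $\frac h2\tau^{-3/2}$ on $(h^2,\infty)$, and $y$ from this Gaussian. The ratio is again at most $Ch^2$.

Choose one of these $m+1$ pieces uniformly, and multiply its ratio by $m+1$. Set $A=0$ if $s\ge1$. Then $|A|\le Ch^2$. On $\{s<1\}$, the variable $y$ is Gaussian with bounded variance and with mean within $C$ of $x_\nu$. The bound follows. ∎

### 5.5 Study of the adaptive iteration

Let $m_0\ge1$ be a constant to be chosen, and put $\hat u_{-1}=0$. For $j=0,\dots,J$ we build $\hat u_j\in\mathcal S$ from $v=\hat u_{j-1}$.

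Call an index $\nu$ of level $i$ *active* if
$$j_\nu:=j-i-\vartheta|x_\nu|\ge0.$$
For each active $\nu$, apply Corollary 4.2 to $\Phi^v$ and $\ell_\nu$ with
$$m_\nu=\big\lceil m_02^{(D-1/2)j_\nu}\big\rceil.$$
Add $c_\nu(\tilde v)$ to the result and clip it, obtaining $\hat c_\nu$. Put $\hat u_j=\sum_{\nu\text{ active}}\hat c_\nu\psi_\nu$.

Let $\chi=\frac9{20}(D-\frac12)$. Then $\chi>1$ for every $d$, and $\chi>2$ for $d\ge3$.

**Proposition 5.6.** *For a suitable $m_0$, the construction of $\hat u_J$ costs at most $C2^{DJ}$, and $\mathcal E(\hat u_J)\le C2^{-rJ}$. For $k\in\{0,1,2\}$ with $2-k<\chi$,*
$$\big\|\,|u-\hat u_J|_k(z)\big\|\le C\,2^{-(r+2-k)(J-\vartheta|x|)}.\tag{5.3}$$

*Proof.* Until $m_0$ is chosen, the constants do not depend on it. Put
$$\rho_j=m_0^{-9/20}\mathcal E(\hat u_{j-1})+2^{-rj}.$$
We have $c_\nu(u)=c_\nu(\tilde v)+c_\nu(e)$. For active $\nu$, Corollary 4.2 and Lemmas 5.4 and 5.5 give
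$$\|\hat c_\nu-c_\nu(u)\|\le Ce^{\lambda|x_\nu|}\Big(\big(\mathcal E(\hat u_{j-1})+\epsilon_J\big)4^{-i}m_\nu^{-9/20}+\epsilon_J\Big).$$
Since $2i+\chi j_\nu\le DJ$, we have $\epsilon_J\le2^{-rj}4^{-i}2^{-\chi j_\nu}$. Hence
$$\|\hat c_\nu-c_\nu(u)\|\le C\rho_j\,e^{\lambda|x_\nu|}\,4^{-i}2^{-\chi j_\nu}.$$

Fix $z$ and put $j(x)=j-\vartheta|x|$. At each level, at most $C$ of the supports of the $\psi_\nu$ contain $z$. For these indices, $|j_\nu-(j(x)-i)|\le C$. Separating active and inactive indices gives
$$\big\|\,|u-\hat u_j|_k(z)\big\|\le C\rho_je^{\lambda|x|}\sum_{i\le j(x)+C}2^{-(2-k)i}2^{-\chi(j(x)-i)}+C\sum_{i\ge j(x)-C}2^{-(r+2-k)i}.$$
Both sums are geometric, because $\chi>2-k$ and $r>0$. Also $2^{-rj(x)}=2^{-rj}e^{\lambda|x|}$. Therefore
$$\big\|\,|u-\hat u_j|_k(z)\big\|\le C\rho_j\,e^{\lambda|x|}\,2^{-(2-k)j(x)}.\tag{5.4}$$

For $k=2$, this reads
$$\mathcal E(\hat u_j)\le Cm_0^{-9/20}\mathcal E(\hat u_{j-1})+C2^{-rj}.$$
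Choose $m_0$ so that $Cm_0^{-9/20}\le2^{-r-1}$. Since $\mathcal E(0)\le C$, induction gives $\mathcal E(\hat u_j)+\rho_j\le C2^{-rj}$. Now (5.4) with $j=J$ is (5.3).

The cost of step $j$, including storage, is at most
$$Cm_0\sum_{y\in\mathbb Z^d}\sum_{i=0}^j2^{Di}\,2^{(D-1/2)(j-i-\vartheta|y|)}\le C2^{Dj}.$$
Summing over $j\le J$ ends the proof. ∎

### 5.6 Conclusion

Take $\hat u=\hat u_J$. Since $(r+2)\vartheta\le\mu$, the bound (5.3) gives (2.2) for $k=1$. For $k=0$ and $d\ge3$, it gives (2.3).

Next, apply Proposition 4.4 to $\Phi^v$ with $v=\hat u_J$, at $z=(0,0)$. Add $(\tilde v,\nabla\tilde v)(0,0)$ to the first two components of the result. By Lemma 5.4 and Proposition 5.6, the error is at most
$$C(2^{-rJ}+\epsilon_J)n^{-1/2}+C\epsilon_J\le Cn^{-r/D-1/2}.$$
This is (2.1). Each stage costs at most $Cn$. ∎

## 6 Proof of Theorems 2.3 and 2.4

Divide $Q_0$ into $N$ cells of one level, with $2n\le N\le Cn$. Their space step $h$ is of order $n^{-1/D}$. Fix a smooth $\Psi\ge0$, supported in the interior of the unit cell and at least $1$ near its centre. Let $\Psi_1,\dots,\Psi_N$ be its rescaled copies.

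Their supports are disjoint. Hence, for all $\varsigma_j\in[-1,1]$,
$$\Big\|h^r\sum_j\varsigma_j\Psi_j\Big\|_{C^r}\le C,$$
and likewise with $r+2$ in place of $r$. One evaluation of the data gives information on at most one $\varsigma_j$.

### 6.1 Bounds for the heat equation

We follow Bakhvalov's method [11]. Let the $\varsigma_j$ be independent uniform signs, and condition on the algorithm's own randomness and on the answers it receives. At least $N/2$ cells have not been visited, and their signs remain independent and uniform. The mean square error is at least the conditional variance of the target.

For assertions 1 and 2, take $f=ch^r\sum_j\varsigma_j\Psi_j$, with $r=0$ in assertion 1. When $r>0$, the Schauder estimate $\|u\|_{C^{r+2}}\le C\|f\|_{C^r}$ for the heat equation [19, Chapter IV] shows that Hypothesis 2 holds for small $c$.

The values $u(0,0)$ and $\partial_{x_1}u(0,0)$ are the integrals of $f$ against $N_t(x)$ and $(x_1/t)N_t(x)$, where $N_t$ is the heat kernel. Both kernels are bounded below on $Q_0$. Each sign therefore has a coefficient of at least $ch^{r+D}$. The conditional variance is at least
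$$cNh^{2r+2D}\ge cn^{-2r/D-1}.$$

For assertion 3, take $u=ch^{r+2}\sum_j\varsigma_j\Psi_j$ and $f=-\partial_tu-\frac12\Delta u$. The conditional variances in $L^2(Q_0)$ are at least $ch^{2r+2}$ for $\nabla u$ and $ch^{2r+4}$ for $u$.

Finally, run a deterministic algorithm on $f=0$. It gives the same output for the two functions $\pm ch^r\sum\Psi_j$, where the sum is over the unvisited cells. The two values of $u(0,0)$ differ by at least $ch^r$. This proves Theorem 2.3. ∎

### 6.2 Bound for Pucci's equation

Let $f_j=ch^r\Psi_j$, and let $x_j$ be the spatial centre of the $j$-th cell. Consider the feedback
$$a(x)=\kappa I+(1-\kappa)\,\mathbf n\otimes\mathbf n,\qquad\mathbf n=\frac{x-x_j}{|x-x_j|},$$
with an arbitrary unit vector $\mathbf n$ at $x=x_j$. This coefficient is bounded, measurable and uniformly elliptic. So $dX=a^{1/2}(X)dW$, $X_0=0$, has a weak solution [22, Section 2.6], which is admissible in the definition of $U$.

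By Itô's formula, $R_t=|X_t-x_j|^2$ has drift $d'=1+\kappa(d-1)$ and quadratic variation $4R_t\,dt$. It is therefore a squared Bessel process of dimension $d'$. The law of $R_t/t$ is noncentral chi-square with $d'$ degrees of freedom [23, Chapter XI]. It dominates $e^{-|x_j|^2/(2t)}$ times the central chi-square law. Hence
$$\mathbb P(|X_t-x_j|\le ch)\ge c'h^{d'}\qquad\text{for }t\in[\tfrac12,1].$$
Integrating over a time interval of length $ch^2$ gives $U(f_j)\ge ch^{r+2+d'}$, whereas $U(0)=0$.

Choose $j$ uniformly at random. With probability at least $\frac12$, the algorithm run on $f=0$ does not visit the support of $\Psi_j$. It then gives the same output on $0$ and on $f_j$. On one of the inputs $0,f_1,\dots,f_N$, its root mean square error is therefore at least
$$ch^{r+2+d'}\ge c\,n^{-(r+3+\kappa(d-1))/(d+2)}.$$
This proves Theorem 2.4. ∎
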